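# Rounds versus Calls in Bi-metric Search with a Low-Dimensional Ground Truth

Claude

*Autonomous unpublished manuscript*

## Abstract

In bi-metric nearest neighbor search, a free proxy metric approximates an expensive ground-truth metric within a factor $C$. Xu, Silwal and Indyk proposed adaptive search in this model as a replacement for re-ranking, which makes all its expensive calls in one batch. We determine how much adaptivity can save in the worst case when the ground truth has fixed integer doubling dimension $\lambda\ge1$ and the approximation factor is fixed in $(1,2)$. Up to factors polylogarithmic in $C$, fully adaptive search takes $C^{\lambda}$ expensive calls, while the best re-ranking takes $C^{2\lambda}$. More generally, the optimal deterministic cost with $r$ batches is $C^{(1+1/r)\lambda}$.

Randomized algorithms need $C^{(1+1/F_{r+1})\lambda}$ calls, where $F_i$ is the $i$-th Fibonacci number, so randomness does not change the exponent for $r\le3$. For large $r$ it does: the optimal randomized exponent is $(1+2^{-\Theta(r)})\lambda$. Reaching cost $C^\lambda\operatorname{polylog}C$ takes $\Theta(\log C/\log\log C)$ batches deterministically and $\Theta(\log\log C)$ batches with randomness.

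## 1 Introduction

Retrieval systems often have two ways to compare items. A large model defines a ground-truth metric $D$, and a small model defines a proxy $d$. The bi-metric framework of Xu, Silwal and Indyk [1] assumes that $d\le D\le Cd$, builds the index from $d$ alone, and charges a query for its calls to $D$. They show that DiskANN and Cover Tree find a $(1+\varepsilon)$-approximate nearest neighbor under $D$ with $(C/\varepsilon)^{O(\lambda_d)}$ calls, up to logarithms of the aspect ratio. Here $\lambda_d$ is the doubling dimension of the proxy.

Their main point of comparison is re-ranking, which selects a shortlist using $d$ and evaluates $D$ on it. Re-ranking sends the large model a single batch. An adaptive search must wait for one batch before choosing the next, but in the experiments of [1] it saves many calls. The existing theory leaves two issues unresolved:

1. The bounds in terms of $\lambda_d$ do not show that adaptivity helps. If the shortlist consists of nets around the query, one batch already attains them up to a factor $O(\log C)$ (Theorem 3.7).
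2. The dimension $\lambda_d$ depends on the errors of the small model. If the ground truth has doubling dimension $\lambda$, these errors can raise $\lambda_d$ to order $\lambda\log C$. Substituting this in the bounds of [1] gives $C^{O(\lambda\log C)}$ calls for fixed $\varepsilon$.

**Our results** We take the dimension $\lambda$ of the ground truth as the parameter. We then bound the number of calls as a function of the number $r$ of batches, or *rounds*. Write $F_1=F_2=1,\ F_3=2,\dots$ for the Fibonacci numbers.

**Theorem 1.1** (Summary, see Theorems 3.2, 3.7 and A.1). *Fix integers $\lambda,r\ge1$ and $\varepsilon\in(0,1)$, and let $C\to\infty$. Consider $(1+\varepsilon)$-approximate search over all instances in which $d\le D\le Cd$ and $D$ has doubling dimension at most $\lambda$. Calls to $d$ are free, and a tilde hides factors polylogarithmic in $C$.*

1. *The optimal deterministic $r$-round algorithm makes $\tilde\Theta(C^{(1+1/r)\lambda})$ calls to $D$ in the worst case.*
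2. *Every randomized $r$-round algorithm needs $\Omega(C^{(1+1/F_{r+1})\lambda})$ calls.*
3. *If $r\ge9\kappa+2$ for an integer $\kappa\ge1$, a randomized algorithm makes $\tilde O(C^{(1+3/2^{\kappa})\lambda})$ calls.*
4. *For some proxy, every graph built from it on which greedy search succeeds, from every start and for every such $D$, has minimum out-degree $\Omega(C^{2\lambda})$.*

With unlimited rounds the cost is $\tilde\Theta(C^\lambda)$. The worst-case advantage of adaptive search over re-ranking is therefore quadratic. The exponents for one, two and three rounds are $2\lambda$, $3\lambda/2$ and $4\lambda/3$, with or without randomness. Eventually the two settings separate, and randomized algorithms approach the adaptive cost in almost exponentially fewer rounds (Corollary 3.8). Item 4 concerns the type of guarantee that [1] proves for DiskANN. It shows that no choice of graph gives this method a better exponent than re-ranking.

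The lower bounds hold even when both metrics are Euclidean, in unrestricted ambient dimension, and each call reveals embedding vectors. With an arbitrarily small loss in the exponent, they also hold when $\lambda_d=O(\lambda)$. We do not determine the exact randomized exponent for $r\ge4$, or the optimal dependence on $\varepsilon$.

### 1.1 Related Work

**Search with expensive distances** The closest work is [1], which gives upper bounds and does not study rounds. Pradhan, Bhattacharya and Jaiswal [2] study clustering in the same model. They also assume a doubling ground truth, and pass to a proxy dimension of order $\lambda\log C$. Kerber and Nigmetov [3] count distance evaluations without a proxy. Adaptive re-ranking over a corpus graph was studied experimentally in [4].

**Nets and graphs** Our deterministic algorithm is a batched form of the net descent in [1, 5, 6]. Our main contributions are the lower bounds and the randomized algorithm. Hiding one near point among indistinguishable points is a standard device, used for black-box lower bounds by Krauthgamer and Lee [7]. Indyk and Xu [8] analyzed greedy search in a single doubling metric. Item 4 applies the edge-forcing argument of Lu and Tao [9] to our instances.

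**Limited adaptivity** Liu, Pan and Yin [10] give round tradeoffs for Hamming nearest neighbor search in the cell-probe model. Following Chakrabarti and Regev [11], they use longest common prefixes, as we do. Their index is built with full knowledge of the metric. Batched elimination on finer and finer scales appears in Lipschitz bandits [12], where values are noisy and the objective is regret. The use of sampling to save rounds goes back to parallel selection [13, 14].

## 2 Preliminaries

**Problem formulation:** Let $P$ be a finite dataset, $q\notin P$ a query, and $X=P\cup\{q\}$. Let $p^*\in P$ minimize $D(q,\cdot)$. The task is to return $p\in P$ with $D(q,p)\le(1+\varepsilon)D(q,p^*)$. Throughout, $0<\varepsilon<1$, $C\ge2$, and $\log$ has base two.

An algorithm knows $C,\lambda,\varepsilon$. It has free access to $d$ on all of $X$, as the cost model of [1] allows. In each round it submits a list of pairs from $X$ and receives their distances under $D$. It has no other access to $D$. Its cost is the worst-case total number of pairs submitted. A randomized algorithm must succeed with probability at least $2/3$ on each instance. Re-ranking any shortlist is a one-round algorithm.

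**Assumptions about metrics:** Both $d$ and $D$ are metrics on $X$, and

$$d(x,y)\le D(x,y)\le C\,d(x,y)\qquad\text{for all }x,y\in X.\tag{1}$$

We write $B_d(x,\rho)$ and $B_D(x,\rho)$ for closed balls. We assume that $(X,D)$ has *doubling dimension* at most $\lambda$, meaning that every ball is covered by $2^\lambda$ balls of half its radius. The doubling dimension $\lambda_d$ of $(P,d)$ is unrestricted.

**Definition 2.1** (Net). A $\rho$-net of $S\subseteq X$ is a subset of $S$ whose pairwise $d$-distances exceed $\rho$ and which has a point within $d$-distance $\rho$ of each point of $S$.

**Lemma 2.2** (Packing). *If $T\ge\rho$ and $S\subseteq B_D(q,T)$ has pairwise $d$-distances greater than $\rho$, then $|S|\le(4T/\rho)^\lambda$.*

*Proof.* Halving the radius $\lceil\log(2T/\rho)\rceil$ times covers the ball by at most $(4T/\rho)^\lambda$ balls of $D$-radius at most $\rho/2$. Since $D\ge d$, each contains at most one point of $S$. ∎

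## 3 Theoretical analysis

Suppose that $D(q,p^*)\approx1$. The proxy confines $p^*$ to a set of $D$-radius about $C$, and this set may have to be examined at proxy resolution $1/C$. By Lemma 2.2 there are up to about $C^{2\lambda}$ candidates. After examining resolution $\rho$, however, we can discard everything outside $D$-radius $O(C\rho)$. Refining the resolution by a factor $b$ then costs about $(Cb)^\lambda$ calls, which suggests $b=C^{1/r}$.

The lower bounds use a tournament between clusters. Small balls around $q$ have room for few clusters, so most clusters are eliminated at each stage. Whether a cluster advances is visible only from a hidden part of it. Against a deterministic algorithm, the hidden part can be whatever has not been probed. Against a randomized algorithm we make it small. Once it is found, the algorithm can concentrate its calls there, and this leads to the Fibonacci recurrence.

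We present the lower bounds first and then the deterministic algorithm. The randomized algorithm is analyzed in Appendix A.

### 3.1 Lower bounds

#### 3.1.1 Preliminaries for the lower bounds

Let $\lambda\ge1$ be an integer and $C\ge8$. Set

$$M=2^\lambda,\qquad \Sigma=\{0,\dots,M-1\},\qquad h=\lfloor\log C\rfloor-2 .$$

The construction depends on integers $0=h_0<h_1<\dots<h_k\le h$, where $k\ge0$. Put $e=h-h_k$ and

$$P=\Sigma^e\times\Sigma^h\times\Sigma^{h_k}.$$

Write a point as $(u,a,z)$. Points with the same $u$ form a *copy*, and points with the same $(u,a)$ form a *cluster*. Points of a cluster that share the first $h_i$ symbols of $z$ form an *$i$-cell*. Thus $0$-cells are clusters and $k$-cells are single points.

Let $\operatorname{lcp}$ denote the length of the longest common prefix. For distinct $x,y\in X$, define the ultrametric

$$d(x,y)=\begin{cases}2^e&\text{if one of them is } q\text{, or their copies differ},\\ 1&\text{if they lie in different clusters of one copy},\\ 2^{-\operatorname{lcp}(z,z')}&\text{if }x=(u,a,z),\ y=(u,a,z').\end{cases}$$

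The ground truth is specified by the following hidden object.

**Definition 3.1** (Stages). For $g:P\to\{-1,0,\dots,k+1\}$, call $g(x)$ the *stage* of $x$ and let $A_i=\{x:g(x)\ge i\}$. The function $g$ is *admissible* if:

1. $A_0$ is a single copy and $A_{k+1}$ is a single point $p^*$;
2. for $1\le i\le k$, the set $A_i$ is a union of $(i-1)$-cells and meets at most $M^{h-h_i}$ clusters.

Given an admissible $g$, choose for each $0\le i\le k$ an injection $\nu_i$ from the clusters meeting $A_i$ to $\Sigma^{h-h_i}$. These clusters lie in one copy, so we write $\nu_i(a)$ and call it a *name*. Assign codewords of length $2h+2$ by $f(q)=0^{2h+2}$ and

$$f(u,a,z)=\begin{cases}1\,u\,1\,a\,z&\text{at stage }-1,\\ 0^{e+1+h_i}\,1\,\nu_i(a)\,z&\text{at stage } i\in\{0,\dots,k\},\\ 0^{h+2}\,1\,0^{h-1}&\text{at stage }k+1.\end{cases}$$

For $x\ne y$, let $D(x,y)=2^{\,h+e+2-\operatorname{lcp}(f(x),f(y))}$.

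*Greedy search* on a directed graph evaluates $D(q,\cdot)$ at all out-neighbors of the current vertex. It moves to the best one if that is a strict improvement, and otherwise returns the current vertex.

**The main theorem.** All four bounds below come from this family of instances.

**Theorem 3.2.** *Let $\lambda,r\ge1$ be integers and $C\ge8$.*

1. *If $C\ge2^{r+2}$, every deterministic $r$-round algorithm has cost at least $\frac14\,(C^{1+1/r}/128)^\lambda$.*
2. *If $C\ge2^{F_{r+1}+2}$, every randomized $r$-round algorithm has cost at least $\frac1{432r}\,(C^{1+1/F_{r+1}}/128)^\lambda$.*
3. *If $C\ge16$, there is a proxy $(X,d)$ with the following property. If greedy search on a fixed graph on $P$ succeeds from every start for every $D$ satisfying our assumptions, then all out-degrees are at least $(C^2/128)^\lambda-1$.*
4. *With any number of rounds, every randomized algorithm has cost at least $\frac1{12}(C/8)^\lambda$.*

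Two lemmas prepare the proof. The first checks that the instances are valid, and the second reduces the problem to searching in $g$.

**Lemma 3.3.** *For every admissible $g$ and every choice of names, $D$ is an ultrametric of doubling dimension at most $\lambda$ that satisfies (1). Moreover, $D(q,x)\ge2D(q,p^*)$ for all $x\in P\setminus\{p^*\}$.*

*Proof.* Recall that $2^{h+2}\le C$ and $e\le h$. We check (1) for each type of pair.

- *The query and a data point.* Here $d=2^e$. The value of $D$ is $2^{h+e+2}$ at stage $-1$, is $2^{h+1-h_i}\ge2^{e+1}$ at stage $i\in\{0,\dots,k\}$, and is $2^e$ at $p^*$. This also proves the last claim.
- *Different copies.* At least one point has stage $-1$, so the common prefix has length at most $e$. Hence $2^{h+2}\le D\le2^{h+e+2}$, while $d=2^e$.
- *The same copy and the same stage.* In both codewords, $z$ begins after $h+e+2$ symbols. Within a cluster this gives $D=d$. For different clusters the common prefix has length between $e+2$ and $h+e+1$. Hence $2\le D\le2^h$, while $d=1$.
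- *The same copy and stages $i<i'$.* Then $i\ge0$ and the common prefix has length $e+1+h_i$, so $D=2^{h+1-h_i}\ge2$. Since $A_{i+1}$ is a union of $i$-cells, the points lie in different $i$-cells. Hence $2^{-h_i}\le d\le1$.

These cases also show that $f$ is injective, so $D$ is an ultrametric. A ball consists of the points whose codewords have a given prefix. Splitting on the next symbol covers it by at most $M$ balls of half the radius. ∎

A *probe* of $x\in P$ returns $g(x)$.

**Lemma 3.4.** *An $r$-round algorithm of cost $Q$ yields an $r$-round algorithm that makes at most $2Q$ probes on every $g$ and finds $p^*$ on every admissible $g$. The new algorithm is deterministic if the original is, and otherwise succeeds with probability at least $2/3$.*

*Proof.* The proxy does not depend on $g$. To answer a call $D(x,y)$, probe its data points and form their codewords. When a name $\nu_i(a)$ is first needed, choose a string not yet used by $\nu_i$. In the deterministic case take the first such string, and in the randomized case take a uniformly random one. Stop if the names, rounds or probes run out.

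For admissible $g$, the chosen names extend to full injections. In the randomized case, the run is distributed as a run with independent uniform injections chosen in advance. The original guarantee therefore applies. By Lemma 3.3 and $\varepsilon<1$, the only correct answer is $p^*$. ∎

We will also use the following estimate, which follows from $2^h>C/8$. If $F\ge1$ and $w=\lfloor h/F\rfloor$, then

$$M^{h+w}\ge\big((C/8)^{1+1/F}/2\big)^\lambda\ge(C^{1+1/F}/128)^\lambda.\tag{2}$$

*Proof of Theorem 3.2, part 1.* Take $k=r$ and $h_i=\lfloor ih/r\rfloor$. Then $e=0$ and $h_i-h_{i-1}\ge w:=\lfloor h/r\rfloor\ge1$. Suppose that a deterministic algorithm makes fewer than $M^{h+w}/2$ probes, with $Q_i$ of them in round $i$.

The adversary maintains a union $G_i$ of $M^{h-h_i}$ clusters and a union $S_i\subseteq G_i$ of $i$-cells. It starts with $A_0=S_0=G_0=P$. On receiving the probes of round $i$, it does the following.

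1. Remove from $S_{i-1}$ every $i$-cell that contains a probe, leaving a set $S'$.
2. Let $G_i$ consist of the $M^{h-h_i}$ clusters of $G_{i-1}$ with the most points of $S'$.
3. Set $A_i=S_{i-1}\cap G_i$ and $S_i=S'\cap G_i$.
4. Answer each probe $x$ with the largest $j\le i$ such that $x\in A_j$.

The sets $A_i$ are nested and satisfy condition 2 of Definition 3.1. The answers remain correct later, because $A_{i+1}$ will be a subset of $S_i$, which contains no probed point.

The set $G_{i-1}$ consists of $M^{h-h_{i-1}+h_i}\ge M^{h+w}$ $i$-cells of equal size. Passing to the fullest clusters cannot lower the density of $S'$. Therefore

$$\frac{|S_i|}{|G_i|}\ge\frac{|S_{i-1}|}{|G_{i-1}|}-\frac{Q_i}{M^{h+w}}.$$

It follows that $|S_r|>|G_r|/2=M^h/2\ge1$. Choose $p^*\in S_r$ different from the output, and set $A_{r+1}=\{p^*\}$. The algorithm fails on this admissible $g$. Lemma 3.4 now gives $2Q\ge M^{h+w}/2$, and (2) completes the proof. ∎

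*Proof of Theorem 3.2, part 2.* Take $k=r-1$ and number the rounds $0,\dots,k$. Let $w=\lfloor h/F_{r+1}\rfloor\ge1$ and $h_i=(F_{i+2}-1)w$ for $-1\le i\le k$. Then

$$h_{-1}=h_0=0,\qquad h_i=h_{i-1}+h_{i-2}+w\ \ (i\ge1),\qquad e\ge w.\tag{3}$$

*The distribution.* All the following choices are independent. Choose a uniform copy $u^*$. For each $a\in\Sigma^h$, choose a uniform *key* $\zeta_a\in\Sigma^{h_k}$ and a *rank* $\tau_a\in\{0,\dots,k\}$. The rank equals $i\ge1$ with probability $\pi_i=M^{-h_i}/(12r)$. It equals $0$ with the remaining probability $\pi_0$, which is at least $M^{-h_0}/(12r)$.

Let $\mu(a,z)$ be the largest $i\in\{0,\dots,k\}$ such that $z$ and $\zeta_a$ share their first $h_i$ symbols. Put $g=-1$ outside copy $u^*$, and

$$g(u^*,a,z)=\min\{\tau_a,\ 1+\mu(a,z)\}.$$

This is the *null* distribution, with expectation $\mathbb E_0$. For the *planted* distribution, also choose a uniform $a^*$ and reset $\tau_{a^*}=k+1$. Then $A_{k+1}$ consists of $p^*=(u^*,a^*,\zeta_{a^*})$. Below, $\Pr$ refers to the planted distribution.

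For $1\le i\le k$, the set $A_i$ consists of one $(i-1)$-cell from each cluster of rank at least $i$. Thus $g$ is admissible unless, for some such $i$, at least $M^{h-h_i}$ clusters other than $a^*$ have rank at least $i$. Their expected number is at most $2M^h\pi_i=M^{h-h_i}/(6r)$. By Markov's inequality and a union bound, $g$ is admissible with probability at least $5/6$.

Apply Lemma 3.4 and fix the best random coins. We obtain a deterministic algorithm that always makes at most $2Q$ probes and succeeds with probability at least $\frac23\cdot\frac56=\frac59$.

*Getting ahead of schedule.* Let $E_i$ be the event that round $i$ probes the $i$-cell of $p^*$ and none of $E_0,\dots,E_{i-1}$ occurs. Let $Q_i$ count the probes of round $i$, and let $Q_{i,a}$ count those in cluster $(u^*,a)$. The probes of round $0$ are fixed, so

$$\Pr[E_0]\le Q_0/M^{h+e}\le Q_0/M^{h+w}.$$

Let $g^{(j)}$ be the function obtained by setting $\tau_{a^*}=j$ instead of $k+1$. For $1\le i\le k+1$ we have two facts.

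- *If none of $E_0,\dots,E_{i-1}$ occurs, the runs on $g$ and $g^{(i-1)}$ receive the same answers before round $i$.* The functions differ only in the cluster of $p^*$. Round $0$ does not probe this cluster. A probe there in round $j\le i-1$ misses the $j$-cell of $p^*$, so it has $1+\mu\le j\le i-1$.
- *The function $g^{(i-1)}$ does not depend on the symbols of $\zeta_{a^*}$ after position $h_{i-2}$.* This is immediate from the formula for $g$.

Now let $1\le i\le k$. By the first fact, $E_i$ implies that round $i$ of the run on $g^{(i-1)}$ probes the $i$-cell of $p^*$. By the second, each probe of that run in the cluster of $p^*$ does so with probability at most $M^{-(h_i-h_{i-2})}$. Given $a^*=a$, the function $g^{(i-1)}$ has the null distribution conditioned on $\tau_a=i-1$. Using (3),

$$\Pr[E_i]\le\frac1{M^h}\sum_a\frac{\mathbb E_0[Q_{i,a}\mid\tau_a=i-1]}{M^{h_i-h_{i-2}}}\le\frac{\mathbb E_0[Q_i]}{\pi_{i-1}\,M^{h+h_i-h_{i-2}}}\le\frac{12r\,\mathbb E_0[Q_i]}{M^{h+w}}.$$

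Summing over the rounds gives $\sum_i\Pr[E_i]\le24rQ/M^{h+w}$.

*The output.* If no $E_i$ occurs, the output equals the output on $g^{(k)}$. For $k\ge1$, this is independent of the last symbol of $\zeta_{a^*}$. For $k=0$, all null ranks are zero and it is independent of $a^*$. In both cases the output on $g^{(k)}$ equals $p^*$ with probability at most $1/2$. Hence

$$\frac59\le\frac{24rQ}{M^{h+w}}+\frac12 .$$

This gives $Q\ge M^{h+w}/(432r)$, and (2) completes the proof. ∎

*Proof of Theorem 3.2, parts 3 and 4.* For part 3, take $k=1$ and $h_1=h-1$. Let $p,p^*$ be any two distinct points in one copy. Let $A_0$ be that copy, $A_1$ the union of their clusters, and $A_2=\{p^*\}$. This is admissible because $M\ge2$. The point $p$ is not a correct answer, and only $p^*$ is strictly closer to $q$. So the graph contains the edge $(p,p^*)$. Each copy has $M^{2h-1}\ge(C^2/128)^\lambda$ points, which proves the claim.

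For part 4, take $k=0$, fix $A_0$, and choose $p^*$ uniformly among its $M^h$ points. A probe reveals only whether it hit $p^*$. Hence $(2Q+1)/M^h\ge2/3$. Since $M^h\ge2$, this gives $Q\ge M^h/12$. ∎

**Remark 3.5** (Embedding models). Every finite ultrametric embeds isometrically in a Euclidean space [15]. Fix one such embedding for $d$ and one for the whole codeword space $\Sigma^{2h+2}$. The simulation in Lemma 3.4 constructs entire codewords, so it can also return their vectors. The bounds therefore hold when both metrics are Euclidean and calls reveal embeddings.

**Remark 3.6** (Low-dimensional proxies). View data points as strings $uaz$, so that $d$ is a nonincreasing function of their common prefix length. For an integer $m\ge1$, put $d'(x,y)=2^{-\operatorname{lcp}(x,y)/m}d(x,y)$ on $P$, and keep the distances to $q$. Then $d'$ is an ultrametric whose distances at least halve every $m$ symbols, so $\lambda_{d'}\le m\lambda$. Also $d'\le D\le C^{1+2/m}d'$. The same bounds thus hold for distortion $C^{1+2/m}$ and proxy dimension at most $m\lambda$.

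### 3.2 Deterministic search

#### 3.2.1 Preliminaries for the algorithms

Let $Y(\rho)$ be a $\rho$-net of $P$. All these nets can be taken as prefixes of one farthest-first ordering under $d$ [16], so the index has linear size.

If $d_0=\min_{p\in P}d(q,p)$, then $d_0\le D(q,p^*)\le Cd_0$. We run a separate search for every power of two $R\in[d_0,2Cd_0)$, all in parallel, and return the best data point evaluated. There are at most $\log C+2$ searches. One of them has the *correct* $R$, for which $R/2<D(q,p^*)\le R$.

Fix $R$ and an integer $L\ge1$. For $0\le j\le L$, define

$$\rho_j=R\,C^{-j/L},\quad Y_j=Y(\rho_j),\quad Y_*=Y(\varepsilon\rho_L/2),\quad K=C^{\lambda/L},\quad N=(16C)^\lambda .$$

To *evaluate* $x$ is to call $D(q,x)$. A point is *known* if it is $q$ or this search has evaluated it. At the start of each round, form

$$V_s=\{x\text{ known}:D(q,x)\le2C\rho_s\},\qquad U_s=\{p\in P:d(p,V_s)\le2\rho_s\}.$$

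Then $U_s\subseteq B_D(q,4C\rho_s)$. For every $R$ and $s\le k\le L$, Lemma 2.2 gives

$$|Y_k\cap U_s|\le NK^{k-s},\qquad|Y_*\cap U_s|\le(2/\varepsilon)^\lambda NK^{L-s}.\tag{4}$$

For correctness we consider only the correct $R$. Write $B_j=B_d(p^*,\rho_j)$, and note that $Y_j$ meets $B_j$. The *progress* of the search is the largest $s\le L$ such that $B_s$ contains a known point. It is defined from the start because $q\in B_0$. Every $x\in B_s$ has $D(q,x)\le R+C\rho_s\le2C\rho_s$. Hence

$$\text{progress}\ge s\quad\Longrightarrow\quad V_s\cap B_s\ne\emptyset\ \text{ and }\ P\cap B_s\subseteq U_s.\tag{5}$$

Finally, some $y_*\in Y_*$ has $d(y_*,p^*)\le\varepsilon R/(2C)$. It lies in $B_L$. It is a correct answer, because $D(q,y_*)\le D(q,p^*)+\varepsilon R/2$.

**The main theorem.** The following bound matches part 1 of Theorem 3.2.

**Theorem 3.7.** *For every $r\ge1$, there is a deterministic $r$-round algorithm of cost at most*

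$$r(\log C+2)\,(32\,C^{1+1/r}/\varepsilon)^\lambda .$$

*For $r=1$, its cost is also at most $(\log C+2)(32C/\varepsilon)^{\lambda_d}$.*

*Proof.* Take $L=r$. In round $i<r$ evaluate $Y_i\cap U_{i-1}$, and in round $r$ evaluate $Y_*\cap U_{r-1}$. By (5) and induction, the progress after round $i<r$ is at least $i$. So round $r$ evaluates $y_*$. The first cost bound follows from (4).

When $r=1$, we have $U_0\subseteq B_d(q,2R)$. The evaluated points are thus within $d$-distance $4R$ of any one of them, and are more than $\varepsilon R/(2C)$ apart. The argument of Lemma 2.2 in $(P,d)$ gives the second bound. ∎

**Corollary 3.8.** *Fix an integer $\lambda\ge1$, $\varepsilon\in(0,1)$, and a constant $c$ sufficiently large in terms of $\lambda$. As $C\to\infty$, the fewest rounds that achieve cost $C^\lambda\log^cC$ is $\Theta(\log C/\log\log C)$ for deterministic algorithms and $\Theta(\log\log C)$ for randomized algorithms.*

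*Proof.* For the deterministic upper bound, take $r=\lceil\log C/\log\log C\rceil$ in Theorem 3.7. For the randomized one, take the largest $\kappa$ allowed in Theorem A.1, so that $C^{1/2^\kappa}<25$.

For the lower bounds, let $F=r$ in the deterministic case and $F=F_{r+1}$ in the randomized case. Either $F>\log C-2$, or Theorem 3.2 applies and forces $C^{1/F}\le\operatorname{polylog}C$. In both cases $F=\Omega(\log C/\log\log C)$. Since $F_{r+1}\le2^r$, the claims follow. ∎

## A Analysis of randomized search

The deterministic algorithm crosses $L$ scales in $L$ rounds. We show how to cross them in $O(\log L)$ rounds, using Lemma 2.2 in a second way. Only a few large regions of the proxy space can contain a point that is very close to $q$ under $D$. When a sample finds such a point, we can afford to give its whole region a much larger budget.

### A.1 Preliminaries for randomized search

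We use the notation of Section 3.2.1, with $L=2^\kappa$ and $C\ge5^L$. In particular $\rho_{j-1}\ge5\rho_j$. Let $\Gamma=\ln\big(6(9\kappa+1)(L+1)^3\big)$.

To *sample $S$ with budget $\beta\ge1$* is to evaluate a uniformly random subset of $S$ of size $\min\{|S|,\lceil\Gamma\beta\rceil\}$. This evaluates all of $S$ if $|S|\le\beta$. A fixed nonempty $H\subseteq S$ with $\beta|H|\ge|S|$ is missed with probability at most $\exp(-\Gamma)$.

**Algorithm 1** (Randomized search for one value of $R$)

1. In each of the rounds $0,\dots,9\kappa$, submit all the following samples as one batch.
   - *Global samples.* For all $0\le s<k\le L$, sample $Y_k\cap U_s$ with budget $NK$.
   - *Local samples.* For all $1\le j\le\ell\le L$, let $W_{j,\ell}$ be a $\rho_j$-net of $V_\ell$. For all $y\in W_{j,\ell}$ and $0\le s,k\le L$, sample $Y_k\cap U_s\cap B_d(y,3\rho_j)$ with budget $K^{\ell-j+3}$.
2. In one last round, evaluate $Y_*\cap U_L$.

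### A.2 The main theorem

**Theorem A.1.** *Let $\kappa\ge1$ be an integer with $C\ge5^{2^\kappa}$. Algorithm 1, run for all $R$, uses $9\kappa+2$ rounds and succeeds with probability at least $2/3$. Its cost is at most*

$$(32\,C^{1+3/2^\kappa}/\varepsilon)^\lambda\cdot\operatorname{polylog}C .$$

To prove correctness, fix the correct $R$. Suppose that $1\le j\le\ell$ and $V_\ell$ meets $B_j$. Then some $y\in W_{j,\ell}$ has $d(y,p^*)\le2\rho_j$, and so

$$B_j\subseteq B_d(y,3\rho_j)\subseteq B_{j-1}.\tag{6}$$

Call the first such $y$ the *$(j,\ell)$-anchor* of the round. Also define

$$H_{j,k,\ell}=\{x\in Y_k\cap B_j:D(q,x)\le2C\rho_\ell\}.$$

These sets do not depend on the run.

**Lemma A.2.** *With probability at least $2/3$, each round of step 1 has the following properties, where $s$ is the progress at its start.*

- **(a)** *If $s<j\le L$, $s<k\le L$ and $|Y_k\cap B_j|\ge K^{k-s-1}$, the round evaluates a point of $B_j$.*
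- **(b)** *If $1\le j\le s$, $0\le k,\ell\le L$, $H_{j,k,\ell}\ne\emptyset$ and $K^{s-j+3}|H_{j,k,\ell}|\ge|Y_k\cap B_{j-1}|$, the round evaluates a point of $H_{j,k,\ell}$.*

*Proof.* Condition on the earlier rounds. For (a), use the global sample of $Y_k\cap U_s$. This set contains $Y_k\cap B_j$ by (5), and has size at most $NK^{k-s}$ by (4).

For (b), the $(j,s)$-anchor $y$ exists by (5). Use its local sample of $Y_k\cap U_0\cap B_d(y,3\rho_j)$, which has budget $K^{s-j+3}$. By (5) and (6), this set contains $H_{j,k,\ell}$ and is contained in $Y_k\cap B_{j-1}$.

Each round has at most $2(L+1)^3$ requirements, and each fails with probability at most $\exp(-\Gamma)$. A union bound finishes the proof. ∎

Assume these properties from now on. Let $s_i$ be the progress at the start of round $i$, and call $\delta_i=s_{i+1}-s_i$ its *gain*. Property (a) with $j=k=s_i+1$ shows that $\delta_i\ge1$ whenever $s_i<L$. The next lemma will show that gains of any given size cannot recur often.

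**Lemma A.3.** *Let $t<i$ and $i+2\le m\le9\kappa$, and suppose that $s_{m+1}<L$. If $s_i-s_{t+1}\ge\delta_t+\delta_m$, then $s_m-s_{i+2}<\delta_t$.*

*Proof.* Put $j=s_{t+1}+2$, $k=s_{m+1}+1$ and $\ell=s_m-1$. All gains involved are positive, so $j\le s_i\le s_m-2$. We consider four rounds.

*Round $t$ shows that $B_{j-1}$ is sparse.* This round evaluates no point of $B_{j-1}$. By (a),

$$|Y_{k'}\cap B_{j-1}|<K^{k'-s_t-1}\qquad\text{for all }s_t<k'\le L.\tag{7}$$

*Round $m$ shows that $H_{j,k,\ell}$ is large.* By (5), this round has a $(j+1,s_m)$-anchor $y$. It samples

$$S=Y_k\cap U_{s_m}\cap B_d(y,3\rho_{j+1})$$

with budget $K^{s_m-j+2}$. By (5) and (6), $S$ contains a point of $B_k$. That point is not evaluated, because $k>s_{m+1}$. Hence $|S|>K^{s_m-j+2}$. Every $x\in S$ lies in $B_j$ and has $D(q,x)\le4C\rho_{s_m}\le2C\rho_\ell$. Thus $S\subseteq H_{j,k,\ell}$.

*Round $i$ therefore hits $H_{j,k,\ell}$.* The hypothesis can be rewritten as $s_i+s_m-2s_{t+1}\ge s_{m+1}-s_t$. With (7), this gives

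$$K^{s_i-j+3}\,|H_{j,k,\ell}|>K^{s_i+s_m-2s_{t+1}+1}>K^{s_{m+1}-s_t}>|Y_k\cap B_{j-1}|.$$

By (b), round $i$ evaluates a point of $H_{j,k,\ell}$.

*Round $i+1$ then has a large budget near $p^*$.* At its start $V_\ell$ meets $B_j$, so it has a $(j,\ell)$-anchor $y'$. Let $k'=s_{i+2}+1$. The round samples $Y_{k'}\cap U_0\cap B_d(y',3\rho_j)$ with budget $K^{\ell-j+3}$. This set contains a point of $B_{k'}$, which is not evaluated, so its size exceeds the budget. By (6) and (7),

$$K^{\ell-j+3}<K^{k'-s_t-1}.$$

Comparing exponents gives $s_m-s_{t+1}<s_{i+2}-s_t$, which is the claim. ∎

*Proof of Theorem A.1.* Suppose that the progress is below $L$ after step 1. Then all $9\kappa+1$ gains lie in $[1,2^\kappa)$. Ten of them, in rounds $t_1<\dots<t_{10}$, lie in a common interval $[\sigma,2\sigma)$. Take $t=t_1$, $i=t_6$ and $m=t_{10}$. Then

$$s_i-s_{t+1}\ge\delta_{t_2}+\dots+\delta_{t_5}\ge4\sigma>\delta_t+\delta_m,\qquad s_m-s_{i+2}\ge\delta_{t_8}+\delta_{t_9}\ge2\sigma>\delta_t .$$

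This contradicts Lemma A.3. The progress therefore reaches $L$, and by (5) the last round evaluates $y_*$.

It remains to bound the cost, for every $R$ and every outcome of the coins. Since $2C\rho_\ell\ge\rho_j$, Lemma 2.2 gives

$$|W_{j,\ell}|\le(8C\rho_\ell/\rho_j)^\lambda\le NK^{j-\ell}.$$

For each choice of $(j,\ell,s,k)$, the local budgets therefore sum to at most $NK^3$. A round of step 1 makes $O(L^4\Gamma NK^3)$ calls. The last round makes at most $(2/\varepsilon)^\lambda N$ calls by (4). We have $NK^3=(16\,C^{1+3/L})^\lambda$ and $L\le\log C$. Summing over the rounds and the values of $R$ proves the theorem. ∎
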